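\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE \bf Robust Steady-State Selection with Competitive Rest-to-Rest Settling Time for Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several steady states produce the same output, the one that a controller selects determines how long later reference changes will take. This paper shows that the selection can be made without knowing the future references, at a loss that does not depend on the time scales of the plant. We consider stabilizable linear systems with $n$ states, $p$ inputs, $d\geq1$ redundant steady-state directions, compact convex constraints, and bounded disturbances. A causal tube controller is compared with a clairvoyant, disturbance-free one. The nominal trajectories of both must come to rest at every reference, with a relative margin $\epsilon$ from the tightened constraints. We bound the ratio of their total settling times by $(\sigma/\epsilon)(2d)^{O(d)}(n\log(n+p))^d$, where $\sigma$ measures the asymmetry and tightening of the constraints. If the causal controller may halve its margin, a selector with a fixed-dimensional memory achieves $O(d^2\sigma^3/\epsilon^3)$ for every plant order. No such bound holds when the steady state is a function of the current reference alone. The first bound rests on an extension of convex body chasing beyond norms: for translation-invariant metrics on $\mathbb R^d$ with compact convex balls, a deterministic competitive algorithm exists if and only if the metric is doubling.
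\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) for tracking treats the steady state as a decision variable \cite{limon2008,limon2010}. Steady-state-aware MPC \cite{amiri} uses this freedom to approach a preferred configuration among those that produce the requested output. Jafari Ozoumchelooei and Hosseinzadeh \cite{source} combined it with a tube \cite{mayne} to handle disturbances and piecewise constant references that are not known in advance. Their analysis concerns one reference at a time, and the preferred configuration is supplied by the designer. It leaves open which steady state a controller \emph{should} select when the references keep changing. For instance, if a fast short-range actuator is mounted on a slow one, the position of the slow actuator decides whether the next change takes two samples or thousands.

Several lines of work address related questions. Target calculators minimize a static cost \cite{rao}, and dynamic allocators redistribute redundant inputs over time \cite{zaccarian}. Online convex optimization has been combined with robust constraint handling to track unknown time-varying optimal steady states \cite{nonhoff}. Competitive control compares a causal controller with a clairvoyant one \cite{shi,goel}, for unconstrained systems and with ratios that depend on the plant matrices. To our knowledge, none of these works bounds settling time against a clairvoyant controller uniformly over plants.

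The closest theory is convex body chasing, in which a player must move into successively revealed convex sets. Friedman and Linial \cite{FL} conjectured that the player can stay within a dimension-dependent factor of the shortest path in hindsight. Bubeck, Lee, Li, and Sellke \cite{BLLS} proved this. The optimal factor is now known to be of order $d$ in every $d$-dimensional normed space \cite{AGGT,sellke,christianson}. These upper bounds use the convexity of the movement cost, and settling time is not convex. It grows like the square root of the distance for a double integrator, and in general its exponent varies with both direction and scale. Outside normed spaces, a finite doubling dimension does not by itself allow even balls to be chased \cite{papazov}.

We study rest-to-rest operation with a steady-state margin, as specified in Section~\ref{sec:PS}. The key contributions of this paper are:
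i) a characterization of the translation-invariant metrics with compact convex balls in which convex sets can be chased deterministically (Theorem~\ref{thm:chase});
ii) a causal robust controller whose total settling time is within a factor of the clairvoyant optimum that depends only on the dimensions and on $\sigma/\epsilon$ (Theorem~\ref{thm:exact});
iii) a simpler controller with factor $O(d^2\sigma^3/\epsilon^3)$ when half of the margin may be used (Theorem~\ref{thm:relaxed}); and
iv) lower bounds showing that memory is necessary, that a factor of order $d$ is unavoidable, and that a factor of order $n$ is unavoidable if the full margin is kept (Theorem~\ref{thm:lower}).

Section~\ref{sec:PS} formulates the problem. Section~\ref{sec:scheme} constructs the controllers, and Section~\ref{sec:properties} proves their guarantees. Section~\ref{sec:worst} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

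\medskip\noindent\textbf{Notations:} We write $\|v\|_Q^2=v^\top Qv$ and $X\ominus Y=\{x\mid x+Y\subseteq X\}$. Sums and differences of sets are elementwise. For request indices, $[i,j]=\{i,\dots,j\}$. Besides Carath\'eodory's theorem, we use three classical facts about $\mathbb R^d$. Every norm $\|\cdot\|$ admits $P\succ0$ with $\|v\|\leq\|v\|_P\leq\sqrt d\|v\|$ (John). Every norm admits a basis of unit vectors in which all points of the unit ball have coordinates in $[-1,1]$ (Auerbach). Every nonempty finite set $\mathcal A$ has a \emph{centerpoint}, that is, a point of $\conv\mathcal A$ such that each closed half-space containing it contains at least $|\mathcal A|/(d+1)$ points of $\mathcal A$ (Rado).

\section{Preliminaries and Problem Statement}\label{sec:PS}

\noindent\textbf{Problem Setting:} Consider the system
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+Du(t),
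\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, and $w(t)$ in a bounded set $\mathcal W$. The constraint is $(x(t),u(t))\in\mathcal Z=\mathcal X\times\mathcal U$, where $\mathcal X$ and $\mathcal U$ are compact and convex. The nominal system is \eqref{eq:plant} with $w=0$, and its variables are denoted by $z=(\bar x,\bar u)$.

\medskip\noindent\textbf{Tube of Trajectories:} As in \cite{mayne,source}, the applied input is
\begin{equation}\label{eq:tube}
u(t)=\bar u(t)+K\big(x(t)-\bar x(t)\big).
\end{equation}

\begin{assumption}\label{ass}
The matrix $A+BK$ is Schur. A compact set $\mathcal F\ni0$ satisfies $(A+BK)\mathcal F+\mathcal W\subseteq\mathcal F$. The origin is interior to $\bar{\mathcal Z}=(\mathcal X\ominus\mathcal F)\times(\mathcal U\ominus K\mathcal F)$.
\end{assumption}

This assumption is in force throughout. From now on, $\|\cdot\|$ is the norm with unit ball $\mathcal Z_0=\bar{\mathcal Z}\cap(-\bar{\mathcal Z})$, and
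\[
\sigma=\max_{z\in\mathcal Z}\|z\|\geq1 .
\]
For example, $\sigma\leq2$ if $\mathcal Z$ is symmetric and $\frac12\mathcal Z\subseteq\bar{\mathcal Z}$.

\medskip\noindent\textbf{Steady States:} The nominal steady states are $M\theta=(M_1\theta,M_2\theta)$, where the columns of $M$ form a basis of $\ker[A-I\ \ B]$. By stabilizability, $\theta\in\mathbb R^p$. The corresponding output is $L\theta$, with $L=CM_1+DM_2$. We call $d=\dim\ker L$ the \emph{redundancy} and assume $d\geq1$. For $\epsilon\in(0,1)$, let
\[
\Theta_\epsilon=\{\theta\mid M\theta\in(1-\epsilon)\bar{\mathcal Z}\},\qquad
\mathcal T_\epsilon(r)=\{\theta\in\Theta_\epsilon\mid L\theta=r\}.
\]
The set $\Theta_\epsilon$ is the set $\mathcal O^\epsilon$ of \cite{source}.

\begin{definition}
A \emph{transfer} from $\theta$ to $\theta'$ of duration $T\geq1$ is a nominal trajectory $z_0,\dots,z_{T-1}$ with $\bar x_0=M_1\theta$ and $z_{T-1}=M\theta'$. It is \emph{within} a set if every $z_t$ belongs to that set.
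\end{definition}

\noindent\textbf{Goal:} Let $\theta_0\in\Theta_\epsilon$, $r_0=L\theta_0$, and $x(0)\in M_1\theta_0+\mathcal F$. References $r_1,\dots,r_N$ with $\mathcal T_\epsilon(r_i)\neq\emptyset$ are revealed one at a time, each when the previous transfer ends. The number $N$ is unknown. On receiving $r_i$, a causal controller selects $\theta_i$ and performs a transfer from $\theta_{i-1}$ to $\theta_i$ within $\bar{\mathcal Z}$. Its selector is \emph{exact} if $\theta_i\in\mathcal T_\epsilon(r_i)$, and \emph{relaxed} if $\theta_i\in\mathcal T_{\epsilon/2}(r_i)$. Let $J$ be the total duration of its transfers.

The benchmark $J^\ast=\sum_iT_i^\ast$ is the least total duration of consecutive transfers through points $\theta_i^\ast\in\mathcal T_\epsilon(r_i)$, starting from $\theta_0^\ast=\theta_0$. It knows all references in advance, and its transfers may use the untightened set $\mathcal Z$.

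\begin{problem}\label{prob}
Find a causal controller that satisfies the constraints for all disturbances, and for which $J/J^\ast$ is bounded over all reference sequences by a function of the dimensions, $\sigma$, and $\epsilon$ alone.
\end{problem}

For one fixed plant, the duration of the longest transfer is a trivial bound. That bound diverges as the sampling period shrinks or the actuator speeds separate. The difficulty in Problem~\ref{prob} is uniformity over plants.

\section{Robust Competitive Steady-State Selection}\label{sec:scheme}

In this section, we represent settling time by a metric and construct two selectors for it. Both are followed by the transfer of Lemma~\ref{lem:time}(b) and the feedback \eqref{eq:tube}.

\subsection{Settling-Time Metric}

\begin{definition}
A \emph{convex-ball metric} on a finite-dimensional real vector space is a real-valued, nonnegative, subadditive function $\rho$ that vanishes only at $0$ and whose balls $\mathcal B_\tau=\{v\mid\rho(v)\leq\tau\}$ are compact, convex, and symmetric. Distances are $\rho(v-v')$, and $\dist(v,\emptyset)=\infty$. Let $\Lambda\in[2,\infty]$ be the least number with $\mathcal B_{2\tau}\subseteq\Lambda\mathcal B_\tau$ for all $\tau>0$. We call $\rho$ \emph{doubling} if $\Lambda<\infty$.
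\end{definition}

For convex weights $\lambda_l$ and $\alpha\in\mathbb R$, the definition gives
\begin{equation}\label{eq:basic}
\rho\Big(\sum_l\lambda_lv_l\Big)\leq\max_l\rho(v_l),\qquad \rho(\alpha v)\leq\lceil|\alpha|\rceil\rho(v).
\end{equation}
Large balls contain a basis and thus have interior. If $\rho$ is doubling, all balls of positive radius have interior, so $\rho$ is continuous.

Let $\mathcal D_T$ be the set of $v\in\mathbb R^p$ that admit a transfer from $0$ to $v$ of duration $T$ within $\mathcal Z_0$. These sets are compact, convex, symmetric, and increasing in $T$. The uncontrollable modes are stable, so every $M_1v$ lies in the controllable subspace. Hence $\mathcal D_{n+1}$ has interior. For an integer $h\geq1$, define
\begin{equation}\label{eq:metric}
\mathcal C_T=\conv\bigcup_{t=1}^T\frac{\mathcal D_t}{t},\qquad
\mathcal B_\tau=\tau\,\mathcal C_{\max\{h,\lfloor\tau\rfloor\}},\qquad
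\rho_h(v)=\inf\{\tau>0\mid v\in\mathcal B_\tau\}.
\end{equation}
The sets $\mathcal B_\tau$ are increasing and right-continuous in $\tau$, and $\mathcal B_\tau+\mathcal B_{\tau'}\subseteq\mathcal B_{\tau+\tau'}$. Thus $\rho_h$ is a convex-ball metric with these balls.

\subsection{Exact Selector}\label{sec:exact}

We first give a chasing algorithm for an arbitrary doubling convex-ball metric on $\mathbb R^d$. A player starts at $o_0$ and receives nonempty closed convex requests $\mathcal K_1,\mathcal K_2,\dots$. It serves each request by moving to one of its points, and pays the distance traveled.

The algorithm uses the radius doubling and halving of \cite{BLLS}, together with cutting planes. However, it does not recurse on affine slices as \cite{BLLS} does. Forcing a path into a slice can turn cheap motion in one direction into expensive motion in another. Instead, it recurses on the dimension of a simplex of cheap paths.

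\begin{definition}
A \emph{$k$-sheet} on $[i,j]$ consists of points $q_l^0,\dots,q_l^k\in\mathcal K_l$ for each $l\in[i,j]$. Their convex hull is $\Delta_l$. The union of the hulls obtained by omitting one point is $\partial\Delta_l$, which is empty for $k=0$. The \emph{length} of the sheet is $\sum_{l=i+1}^j\max_\nu\rho(q_l^\nu-q_{l-1}^\nu)$. A \emph{track} is a convex combination of the $q_l^\nu$ with weights independent of $l$.
\end{definition}

Tracks stay in the requests. By \eqref{eq:basic}, each step of a track is at most the corresponding term of the length. Therefore, distances from a fixed point to $\Delta_l$ and to $\partial\Delta_l$ change by at most that term. Also, $\Delta_l=\partial\Delta_l$ whenever the points are affinely dependent. Set
\[
\gamma=\frac1{16(d+1)},\qquad \eta=\frac{\gamma}{3001(d+1)},\qquad
\delta_k=\frac12\Big(\frac{\eta}{2d+2}\Big)^{d+1-k}\quad(0\leq k\leq d+1).
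\]

For $0\leq k\leq d$, the procedure $\mathrm{Chase}_k(o,R)$ starts at $o$ and serves requests until it gives up, leaving one pending. It sets $c=o$ and $\tau=R$, and repeats the following \emph{phase}. The radius of a phase is its initial value of $\tau$.
\begin{enumerate}
\item Let $i$ index the pending request. Choose a maximal set $\mathcal N\subseteq c+\mathcal B_{6\tau}$ whose mutual distances exceed $\eta\tau/2$. For $j\geq i$, let $\mathcal A_j$ contain those $a\in\mathcal N$ for which there are a $(k+1)$-sheet on $[i,j]$ of length at most $2\delta_k\tau$ and a point $z\in\Delta_i$ with
\[
\rho(z-a)\leq\eta\tau/2,\qquad \dist(z,\partial\Delta_i)\geq\gamma\tau .
\]
\item While $\mathcal A_j\neq\emptyset$ for the pending index $j$, move to a centerpoint $o'$ of $\mathcal A_j$, run $\mathrm{Chase}_{k+1}(o',\eta\tau)$ until it gives up, and return to $c$.
\item Let $j$ index the pending request. Look for a $k$-sheet on $[i,j]$ of length at most $\delta_k\tau$ with
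\[
\dist(c,\Delta_j)\leq4\tau,\qquad \dist(o,\partial\Delta_j)\geq2999R .
\]
If there is one, move $c$ to a nearest point of $\Delta_j$ and halve $\tau$. Otherwise, double $\tau$.
\item If the radii of all phases so far sum to more than $15R$, give up. Otherwise, if Step 3 found a sheet, serve request $j$ at $c$.
\end{enumerate}
The sets $\mathcal A_j$ decrease with $j$. For $k=d$ they are empty, so the recursion stops.

The full algorithm stays at $o_0$ until some request $\mathcal K_i$ excludes $o_0$. It then runs $\mathrm{Chase}_0(o_0,R)$ with $R=\dist(o_0,\mathcal K_i)$. Whenever this procedure gives up, the algorithm returns to $o_0$ and restarts it with $R$ doubled.

The \emph{exact selector} uses $\rho=\rho_{n+1}$, which is doubling by Lemma~\ref{lem:doubling}. Let $g_i$ minimize $\rho(g)$ subject to $Lg=r_i-r_{i-1}$, and let $G_i=\theta_0+g_1+\dots+g_i$. Run the algorithm in $\ker L$, from $o_0=0$, on the requests $\mathcal K_i=\mathcal T_\epsilon(r_i)-G_i$. If it serves $\mathcal K_i$ at $o_i$, select $\theta_i=G_i+o_i$. Intermediate moves are not sent to the plant.

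\subsection{Relaxed Selector}\label{sec:relaxed}

Here we use $\rho=\rho_1$ and fix coordinates on $\ker L$. Let $\psi$ be the norm on $\ker L$ whose unit ball is the convex hull of the compact symmetric set
\[
\big\{v/\tau\ \big|\ v\in\ker L,\ \|Mv\|\leq1,\ \tau\geq\max\{1,\rho(v)\}\big\}.
\]
Carath\'eodory's theorem, applied in a face of this ball, gives for every $b\in\ker L$ a decomposition
\begin{equation}\label{eq:decomp}
b=\sum_{l=1}^d\lambda_lv_l,\qquad \sum_{l=1}^d\lambda_l\tau_l=\psi(b),
\end{equation}
with $\lambda_l\geq0$, $v_l\in\ker L$, $\|Mv_l\|\leq1$, and $\tau_l\geq\max\{1,\rho(v_l)\}$. Choose $P_1,P_2\succ0$ such that, on $\ker L$,
\begin{equation}\label{eq:john}
\|Mv\|\leq\|v\|_{P_1}\leq\sqrt d\,\|Mv\|,\qquad \psi(v)\leq\|v\|_{P_2}\leq\sqrt d\,\psi(v).
\end{equation}
Let $Q=P_1^{1/2}(P_1^{-1/2}P_2P_1^{-1/2})^{1/2}P_1^{1/2}$. Since $QP_1^{-1}Q=P_2$,
\begin{equation}\label{eq:dual}
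\max\{v^\top Qv'\mid\|v'\|_{P_1}\leq1\}=\|v\|_{P_2}.
\end{equation}

The \emph{relaxed selector} stores the last reference, the last steady state, and a virtual steady state $\xi_i$, with $\xi_0=\theta_0$. On receiving $r_i$, it performs three steps.
\begin{enumerate}
\item Find $g_i$ minimizing $\rho$ over $\mathcal T_\epsilon(r_i)-\mathcal T_\epsilon(r_{i-1})$.
\item Compute $\xi_i=\arg\min\{\|\xi-\xi_{i-1}-g_i\|_Q^2\mid\xi\in\mathcal T_{3\epsilon/4}(r_i)\}$.
\item Decompose $b_i'=\theta_{i-1}+g_i-\xi_i$ as in \eqref{eq:decomp}. Let $b_i$ be the sum of the terms with $\lambda_l<\epsilon/(4d)$, and select $\theta_i=\xi_i+b_i$.
\end{enumerate}
The last step postpones each correction until it is large enough to justify the time it takes. Since $b_i\in\ker L$ and $\|Mb_i\|\leq\epsilon/4$, we have $\theta_i\in\mathcal T_{\epsilon/2}(r_i)$.

\section{Theoretical Properties of the Proposed Controllers}\label{sec:properties}

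We first establish feasibility. We then prove that the settling-time metric is doubling, analyze the chasing algorithm, and bound $J/J^\ast$ for both selectors.

\subsection{Feasibility and Robust Constraint Satisfaction}

\begin{lemma}\label{lem:time}
Let $\epsilon\in(0,1)$, $\theta,\theta'\in\Theta_\epsilon$, and $v=\theta'-\theta$.

(a) If there is a transfer from $\theta$ to $\theta'$ of duration $T$ within $\mathcal Z$, then $\rho_h(v)\leq2\sigma T$.

(b) There is a transfer from $\theta$ to $\theta'$ within $\bar{\mathcal Z}$ of duration at most $(5/\epsilon)\max\{h,\rho_h(v)\}$.
\end{lemma}

\begin{proof}
(a) Subtracting $M\theta$ from the transfer gives $v\in2\sigma\mathcal D_T\subseteq\mathcal B_{2\sigma T}$.

(b) Let $\tau=\max\{h,\rho_h(v)\}$ and $S=\lceil4\tau/\epsilon\rceil\leq5\tau/\epsilon$. By \eqref{eq:metric}, $v=\sum_{T\leq\tau}v_T$, where $v_T=\lambda_T(\tau/T)b_T$, $b_T\in\mathcal D_T$, and the $\lambda_T$ are convex weights. Put
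\[
m_T=\lfloor S/T\rfloor\geq\frac S{2T},\qquad \alpha_T=\frac{\lambda_T\tau}{Tm_T}\leq\frac{\epsilon\lambda_T}2 .
\]
For each $T$, scale a transfer from $0$ to $b_T$ within $\mathcal Z_0$ by $\alpha_T$. Concatenate $m_T$ copies of it, each translated by the steady state already reached, and then rest. This is a transfer from $0$ to $v_T$ of duration $S$.

At time $t<S$, it is within distance $\alpha_T$, in the norm $\|\cdot\|$, of $\lfloor t/T\rfloor\alpha_TMb_T$. Both $\lfloor t/T\rfloor$ and $tm_T/S$ lie between $t/T-1$ and $t/T$, and $\|Mb_T\|\leq1$. So it is within $2\alpha_T$ of $(t/S)Mv_T$. Adding these transfers to $M\theta$ gives a transfer from $\theta$ to $\theta'$ with
\[
z_t\in M\big(\theta+(t/S)v\big)+\epsilon\mathcal Z_0\subseteq(1-\epsilon)\bar{\mathcal Z}+\epsilon\bar{\mathcal Z}=\bar{\mathcal Z}.
\]
\end{proof}

\begin{theorem}\label{thm:safe}
With any exact or relaxed selector, every required transfer exists, and \eqref{eq:tube} ensures $(x(t),u(t))\in\mathcal Z$ for all times and all disturbances. At the last step of the $i$th transfer, $y(t)\in r_i+(C+DK)\mathcal F$.
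\end{theorem}

\begin{proof}
The transfers exist by Lemma~\ref{lem:time}(b), applied with $\epsilon$ or $\epsilon/2$, and they concatenate into one nominal trajectory. The error $e=x-\bar x$ starts in $\mathcal F$ and obeys $e(t+1)=(A+BK)e(t)+w(t)$, so it stays in $\mathcal F$. Both claims follow from $(x,u)=z+(e,Ke)$.
\end{proof}

\subsection{Doubling of the Settling-Time Metric}

\begin{lemma}\label{lem:doubling}
The metric $\rho_{n+1}$ satisfies $\Lambda\leq324\sqrt{n+p}\,(8n)^n$.
\end{lemma}

\begin{proof}
Let $\Lambda_0=162\sqrt{n+p}\,(8n)^n$. We show that $\mathcal D_{3T}\subseteq\Lambda_0\mathcal D_T$ for $T\geq n+1$. This gives $\mathcal C_{3T}\subseteq\Lambda_0\mathcal C_T$, and taking $T=\max\{n+1,\lfloor\tau\rfloor\}$ gives $\mathcal B_{2\tau}\subseteq2\Lambda_0\mathcal B_\tau$.

Let $(z_t)$ be a transfer from $0$ to $v$ of duration $3T$ within $\mathcal Z_0$. Put $E=[I\ \ 0]$ and $H=[A\ \ B]$. The generating polynomial of the increments of the transfer,
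\[
F(\zeta)=(1-\zeta)\sum_{t<3T}z_t\zeta^t+Mv\,\zeta^{3T},
\]
satisfies $(E-\zeta H)F(\zeta)=0$ and $F(1)=Mv$. Expand $F(1+s/T)=\sum_kf_ks^k$. Then
\[
f_0=Mv,\qquad (E-H)f_{k+1}=Hf_k/T,\qquad \sum_k\|f_k\|\leq4(1+1/T)^{3T}\leq81 .
\]

We next lower the degree to $n$. Fix a Euclidean norm with $\|z\|\leq|z|\leq\sqrt{n+p}\,\|z\|$. For $\xi\in\mathbb R^n$, consider the square-summable sequences $(\phi_k)_{k\geq1}$ with
\[
(E-H)\phi_1=\xi,\qquad (E-H)\phi_{k+1}=H\phi_k/T .
\]
The vectors $\xi$ that admit such a sequence form a subspace $\Xi$. The sequence minimizing $\sum_k|\phi_k|^2$ is unique and linear in $\xi$, and its tail is the minimizer for $H\phi_1/T\in\Xi$. Hence $\phi_k=\Gamma\Psi^{k-1}\xi$, for a linear map $\Gamma$ and $\Psi=H\Gamma/T:\Xi\to\Xi$. Since $\Psi^k\xi=H\phi_k/T\to0$ for every $\xi\in\Xi$, the map $\Psi$ is Schur.

Take $\xi=Hf_0/T$ and set $\phi_0=Mv$. Comparison with $(f_k)$ gives $\|\phi_k\|\leq81\sqrt{n+p}$ for all $k$. By the adjugate formula,
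\[
P(s)=\det(I-s\Psi)\sum_{k\geq0}\phi_ks^k=\det(I-s\Psi)\big(Mv+s\Gamma(I-s\Psi)^{-1}\xi\big)
\]
is a polynomial of degree at most $n$. It satisfies $P(0)=Mv$ and $(E-H-sH/T)P(s)=0$. The coefficients of $\det(I-s\Psi)$ have absolute sum at most $2^n$, so each coefficient $\pi_k$ of $P$ has norm at most $81\cdot2^n\sqrt{n+p}$.

Finally, we return to the time domain by repeated moving averages. Let $\ell=\lfloor(T-1)/n\rfloor\geq1$, so that $T\leq2n\ell$, and let $b(\zeta)=(1+\zeta+\dots+\zeta^{\ell-1})/\ell$. Define
\[
\sum_{t\geq0}\tilde z_t\zeta^t=\frac{b(\zeta)^nP(T(\zeta-1))}{1-\zeta}
=\sum_{k=0}^n\pi_k\Big(\frac T\ell\Big)^k(\zeta^\ell-1)^k\,\frac{b(\zeta)^{n-k}}{1-\zeta}.
\]
This series is annihilated by $E-\zeta H$, so $(\tilde z_t)$ is a nominal trajectory from the zero state. The polynomial $b(\zeta)^nP(T(\zeta-1))$ has degree at most $n\ell\leq T-1$ and equals $Mv$ at $\zeta=1$. Hence $\tilde z_{T-1}=Mv$. The coefficients of $b(\zeta)^{n-k}/(1-\zeta)$ lie between $0$ and $1$, so
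\[
\|\tilde z_t\|\leq81\cdot2^n\sqrt{n+p}\,\sum_{k=0}^n(4n)^k\leq\Lambda_0 .
\]
Thus $v\in\Lambda_0\mathcal D_T$.
\end{proof}

\subsection{Chasing Convex Sets Beyond Norms}

In the next two lemmas, $\rho$ is any doubling convex-ball metric on $\mathbb R^d$. The first says that two wide $k$-simplices that disagree at a point generate a $(k+1)$-simplex that is thick near that point.

\begin{lemma}\label{lem:simplex}
Let $\Delta$ and $\Delta^\ast$ be hulls of $k+1$ points each, and let $c\in\Delta$. Suppose that
\[
0<\tau<\dist(c,\Delta^\ast)\leq R,\qquad \dist(c,\partial\Delta)\geq14R,\qquad \dist(c,\partial\Delta^\ast)\geq14R .
\]
Then there is $e\in\Delta^\ast$ such that the hull $\Sigma$ of $e$ and the vertices of $\Delta$ contains a point $z$ with $\rho(z-c)\leq\tau$ and $\dist(z,\partial\Sigma)\geq\tau/(8k+4)$.
\end{lemma}

\begin{proof}
Translate so that $c=0$, and pick $a\in\Delta^\ast\cap\mathcal B_R$. Since $0\notin\partial\Delta$ and $a\notin\partial\Delta^\ast$, both hulls are nondegenerate simplices. Let $V$ and $a+V^\ast$ be their affine spans. The convex set $\mathcal B_{13R}$ meets both simplices and neither relative boundary, so
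\begin{equation}\label{eq:flat}
V\cap\mathcal B_{13R}\subseteq\Delta,\qquad (a+V^\ast)\cap\mathcal B_{13R}\subseteq\Delta^\ast .
\end{equation}
Put $\beta=\tau/(2k+1)$ and $g(v)=\dist(v,V)$. The function $g$ is continuous, symmetric, subadditive, and nondecreasing along rays.

We claim that some $e\in\Delta^\ast\cap\mathcal B_{5R}$ has $g(e)>\beta$. Suppose not. Let $|\cdot|$ be the norm with unit ball $\mathcal B_{4R}$, and let $v_1,\dots,v_k$ be an Auerbach basis of $V^\ast$ for it. By \eqref{eq:flat}, $a+v_l\in\Delta^\ast\cap\mathcal B_{5R}$, so $g(v_l)\leq2\beta$. Define a linear map $\Pi:V^\ast\to V$ by sending each $v_l$ to a nearest point of $V$. For $|v|\leq1$, we get $\rho(\Pi v-v)\leq2k\beta\leq R$, and hence $|\Pi v-v|\leq1/4$. Thus $|\Pi v|\geq\frac34|v|$ on $V^\ast$. As the dimensions agree, $\Pi$ is bijective.

Choose $a'\in V$ with $\rho(a-a')\leq\beta$. Then $\rho(a')\leq2R$, so $|a'|\leq1/2$, and $v=\Pi^{-1}a'$ has $|v|\leq1$. It follows that $\rho(a-v)\leq\beta+2k\beta=\tau$. By \eqref{eq:flat}, $a-v\in\Delta^\ast$. This contradicts $\dist(0,\Delta^\ast)>\tau$ and proves the claim.

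Since $g(e/2)>\beta/2$, there is $\lambda\in(0,1/2)$ with $g(\lambda e)=\beta/4$. Choose $v\in V$ such that $z=\lambda e+v$ has $\rho(z)=\beta/4$. Then $\rho(v)\leq6R$ and $\rho(v/(1-\lambda))\leq12R$. By \eqref{eq:flat}, $v/(1-\lambda)\in\Delta$, so $z\in\Sigma$.

The base $\Delta$ is at distance at least $g(z)=\beta/4$ from $z$. Every other point of $\partial\Sigma$ is either $e$ or $q=(1-\mu)f+\mu e$, with $f\in\partial\Delta$ and $0\leq\mu\leq1$. At $e$, and at $q$ when $\mu\geq1/2$, the function $g$ exceeds $\beta/2$, so the distance to $z$ exceeds $\beta/4$. When $\mu<1/2$,
\[
\rho(q-z)\geq\rho(f)/2-\rho(e)-\rho(z)\geq7R-5R-\beta/4\geq\beta/4 .
\]
\end{proof}

Call a $k$-sheet on $[i,j]$ a \emph{certificate for $(o,R)$} if its length is at most $\delta_kR$, $\dist(o,\Delta_i)\leq R$, and $\dist(o,\partial\Delta_i)\geq3000R$. Define
\[
n_c=1+d(d+1)\ln\big(2\Lambda^{\lceil\log_2(12/\eta)\rceil}+1\big),\qquad \omega_k=180(5n_c)^{d-k}.
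\]

\begin{lemma}\label{lem:chase}
The procedure $\mathrm{Chase}_k(o,R)$ has the following properties.

(a) It takes finitely many steps per request and moves a total distance of at most $\omega_kR$.

(b) If it starts at request $i_0$ and gives up at request $j_0$, then no $k$-sheet on $[i_0,j_0]$ is a certificate for $(o,R)$.
\end{lemma}

\begin{proof}
We use downward induction on $k$. For $k=d$, Step 2 makes no calls, so no induction hypothesis is needed.

\emph{Number of calls.} Consider a phase of radius $\tau$ that starts at request $i$. The sets $a+\frac12\mathcal B_{\eta\tau/2}$, $a\in\mathcal N$, are disjoint and lie in $c+\mathcal B_{6\tau}+\frac12\mathcal B_{\eta\tau/2}$. Comparing volumes gives
\[
|\mathcal N|\leq\big(2\Lambda^{\lceil\log_2(12/\eta)\rceil}+1\big)^d .
\]

Suppose that a call from the centerpoint $o'$ of $\mathcal A_j$ gives up at request $j'$. We show that $o'\notin\conv\mathcal A_{j'}$. Otherwise, $o'=\sum_{\nu=0}^d\lambda_\nu a_\nu$ with $a_\nu\in\mathcal A_{j'}$, convex weights $\lambda_\nu$, and $\lambda_0\geq1/(d+1)$. Take the sheets and points $z_\nu$ that witness $a_\nu\in\mathcal A_{j'}$. Form a new $(k+1)$-sheet $\hat\Delta$ as follows: multiply each vertex of sheet $0$ by $\lambda_0$, and add $\lambda_\nu$ times a track through $z_\nu$ for every $\nu\geq1$. Its vertices lie in the requests by convexity. By \eqref{eq:basic}, its length is at most
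\[
2(d+1)\delta_k\tau=\delta_{k+1}\eta\tau\leq\eta\tau/2 .
\]
The point $\hat z=\sum_\nu\lambda_\nu z_\nu\in\hat\Delta_i$ is within $\eta\tau/2$ of $o'$. Since $\rho(\lambda_0v)\geq\rho(v)/(d+1)$,
\[
\dist(\hat z,\partial\hat\Delta_i)\geq\gamma\tau/(d+1)=3001\eta\tau .
\]
Therefore $\dist(o',\hat\Delta_j)\leq\eta\tau$ and $\dist(o',\partial\hat\Delta_j)\geq3000\eta\tau$. The restriction to $[j,j']$ is thus a certificate for $(o',\eta\tau)$, contrary to (b) at level $k+1$.

Some closed half-space therefore contains $o'$ and misses $\mathcal A_{j'}$. This gives $|\mathcal A_{j'}|\leq(1-\frac1{d+1})|\mathcal A_j|$, so a phase makes at most $n_c$ calls.

\emph{Proof of (a).} A halving phase serves a request or ends the procedure. Step 4 allows only finitely many consecutive doubling phases. Hence each request takes finitely many steps.

Before any phase, the earlier radii sum to at most $15R$, and the new radius is at most $30R$. All radii thus sum to at most $45R$. The center moves by at most $4\tau$ per phase, so at all times
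\begin{equation}\label{eq:center}
\rho(c-o)\leq180R .
\end{equation}
For $k=d$, these are the only moves, and they total at most $180R$. For $k<d$, each call and its two connecting moves cost at most $(12+2\eta\omega_{k+1})\tau$. The total is at most
\[
45\big(4+n_c(12+2\eta\omega_{k+1})\big)R\leq5n_c\omega_{k+1}R=\omega_kR .
\]

\emph{Proof of (b).} Suppose that a certificate $\Delta^\ast$ exists. For every $j\in[i_0,j_0]$,
\begin{equation}\label{eq:true}
\dist(o,\Delta_j^\ast)\leq2R,\qquad \dist(o,\partial\Delta_j^\ast)\geq2999R .
\end{equation}
Call a phase on $[i,j]$ of radius $\tau$ \emph{quiet} if the certificate has length at most $\delta_k\tau$ on $[i,j]$. Two phases share at most one index, so the radii of the phases that are not quiet sum to at most $R$.

We use the potential of \cite{BLLS}, with a simplex in place of a point:
\[
\Phi=\max\{\tau,\ \dist(c,\Delta_j^\ast)-\tau\},
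\]
where $j$ is the pending index. Initially, $\Phi=R$. Changes of $j$ increase $\Phi$ by at most $\delta_kR\leq R$ in total. Step 3 increases it by at most $5\tau$. We show that in a quiet phase, Step 3 decreases it by at least $\tau/2$.

If a quiet phase doubles $\tau$, then $\Delta^\ast$ fails the test in Step 3. By \eqref{eq:true}, this means $\dist(c,\Delta_j^\ast)>4\tau$, so $\Phi$ decreases by $\tau$.

Now let a quiet phase halve $\tau$ and move $c$ to $c'\in\Delta_j$. Suppose that $\dist(c',\Delta_j^\ast)>\tau$. By \eqref{eq:center}, \eqref{eq:true}, and the test in Step 3, this distance is at most $182R$, and both boundaries are at distance at least $2819R$ from $c'$. Lemma~\ref{lem:simplex} applies with $200R$ in place of $R$. It yields $e\in\Delta_j^\ast$, a simplex $\Sigma_j$, and $z\in\Sigma_j$ with
\[
\rho(z-c)\leq5\tau,\qquad \dist(z,\partial\Sigma_j)\geq2\gamma\tau .
\]
Adjoin a track of $\Delta^\ast$ through $e$ to the sheet found in Step 3. This gives a $(k+1)$-sheet $\Sigma$ on $[i,j]$ of length at most $2\delta_k\tau$. Follow a track through $z$ back to a point $z'\in\Sigma_i$. Since $\delta_k\leq\gamma/4$, we have $\rho(z'-c)\leq6\tau$ and $\dist(z',\partial\Sigma_i)\geq\gamma\tau$. By maximality, $\mathcal N$ has a point within $\eta\tau/2$ of $z'$. Thus $\mathcal A_j\neq\emptyset$, although Step 2 has ended. This contradiction shows that $\dist(c',\Delta_j^\ast)\leq\tau$. Hence $\Phi$ falls from at least $\tau$ to $\tau/2$.

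Since $\Phi\geq0$, the quiet radii sum to at most $2(R+R+5R)=14R$. All radii then sum to at most $15R$, so the procedure could not have given up.
\end{proof}

\begin{theorem}\label{thm:chase}
Let $\rho$ be a convex-ball metric on $\mathbb R^d$. Let $\omega(\rho)$ be the infimum of the numbers $\omega$ for which some deterministic online algorithm pays at most $\omega$ times the offline optimum on every finite sequence of nonempty closed convex requests. There is an absolute constant $\kappa$ such that
\[
\tfrac12(\log_4\Lambda-1)\ \leq\ \omega(\rho)\ \leq\ (2d)^{\kappa d}(\log_2\Lambda)^d .
\]
In particular, $\omega(\rho)$ is finite if and only if $\rho$ is doubling. In that case, the algorithm of Section~\ref{sec:exact} satisfies the upper bound.
\end{theorem}

\begin{proof}
Let $\Lambda<\infty$, and let $\mathrm{OPT}$ be the offline optimum. Once $\delta_0R\geq\mathrm{OPT}$, an optimal path is a certificate for $(o_0,R)$ on every window, so $\mathrm{Chase}_0(o_0,R)$ never gives up. The first value of $R$ is at most $\mathrm{OPT}$, so the last is at most $2\,\mathrm{OPT}/\delta_0$. A run and the return to $o_0$ cost at most $2\omega_0R$. The total is therefore at most $8\omega_0\mathrm{OPT}/\delta_0$, and omitting intermediate moves cannot increase it. The upper bound follows from $n_c=O(d^2\log(2d)\log\Lambda)$ and $1/\delta_0=(2d)^{O(d)}$.

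For the lower bound, let $\ell\geq1$ be an integer with $4^\ell<\Lambda$. There are $\tau$ and $v$ with $\rho(v)\leq2\tau$ and $\rho(4^{-\ell}v)>\tau$. Start with the segment from $o_0$ to $o_0+v$. Request, $\ell$ times, the end quarter of the current segment that is farther from the player. Each move costs more than $\tau$, whereas one move of cost at most $2\tau$ serves all requests. Thus $\omega(\rho)\geq\ell/2$.
\end{proof}

\subsection{Competitive Settling Time}

We can now solve Problem~\ref{prob} using exactly the steady states that are available to the benchmark.

\begin{theorem}\label{thm:exact}
There is an absolute constant $\kappa'$ such that, for every system satisfying Assumption~\ref{ass} with $d\geq1$, and every reference sequence as in Section~\ref{sec:PS}, the exact selector achieves
\[
J\leq\frac\sigma\epsilon\,(2d)^{\kappa'd}\big(n\log_2(n+p)\big)^d\,J^\ast .
\]
\end{theorem}

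\begin{proof}
By the choice of $g_i$ and Lemma~\ref{lem:time}(a),
\begin{equation}\label{eq:g}
\rho(g_i)\leq\rho(\theta_i^\ast-\theta_{i-1}^\ast)\leq2\sigma T_i^\ast .
\end{equation}
The points $\theta_i^\ast-G_i\in\mathcal K_i$ thus form a path of cost at most $4\sigma J^\ast$. Restricting $\rho$ to $\ker L$ does not increase $\Lambda$, and Lemma~\ref{lem:doubling} gives $\log_2\Lambda=O(n\log_2(n+p))$. Let $\omega$ be the upper bound in Theorem~\ref{thm:chase}. Then $\sum_i\rho(\theta_i-\theta_{i-1})\leq(2+4\omega)\sigma J^\ast$. Since $N\leq J^\ast$, Lemma~\ref{lem:time}(b) yields
\[
J\leq\frac5\epsilon\big(n+1+(2+4\omega)\sigma\big)J^\ast ,
\]
which is of the stated form.
\end{proof}

\begin{remark}
The proof is unchanged if each $\mathcal T_\epsilon(r_i)$ is replaced, for both controllers, by a nonempty closed convex subset that is revealed with $r_i$. Taking $L=0$ and $d=p$ covers arbitrary closed convex target zones in $\Theta_\epsilon$.
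\end{remark}

The exact selector searches over sheets, and we do not claim that it is computationally efficient. Halving the margin removes both this search and the dependence on $n$. The next proof combines two classical ideas: projections make progress toward interior points, as in the relaxation method \cite{motzkin}, and few fractional terms need to be kept pending, as in \cite{barany}.

\begin{theorem}\label{thm:relaxed}
For every system satisfying Assumption~\ref{ass} with $d\geq1$, and every reference sequence as in Section~\ref{sec:PS}, the relaxed selector achieves
\[
J\leq10270\,\frac{d^2\sigma^3}{\epsilon^3}\,J^\ast .
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:g} again holds. Define the following vectors of $\ker L$:
\[
e_i=\xi_i-\theta_i^\ast,\qquad \mu_i=\xi_{i-1}+g_i-\xi_i,\qquad a_i=\theta_i^\ast-\theta_{i-1}^\ast-g_i .
\]
They satisfy $e_i+\mu_i=e_{i-1}-a_i$, $\|Me_i\|\leq2\sigma$, $\|Ma_i\|\leq4\sigma$, and $\rho(a_i)\leq4\sigma T_i^\ast$. Applying the definition of $\psi$ to $a_i/(4\sigma)$ gives $\psi(a_i)\leq16\sigma^2T_i^\ast$. By \eqref{eq:john} and \eqref{eq:dual},
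\begin{equation}\label{eq:up}
\|e_i+\mu_i\|_Q^2-\|e_{i-1}\|_Q^2=-a_i^\top Q(2e_{i-1}-a_i)\leq128\,d\sigma^3T_i^\ast .
\end{equation}

Optimality of $\xi_i$ gives $\mu_i^\top Q(\xi-\xi_i)\leq0$ for all $\xi\in\mathcal T_{3\epsilon/4}(r_i)$. This set contains $\theta_i^\ast+(\epsilon/4)v$ whenever $v\in\ker L$ and $\|v\|_{P_1}\leq1$. By \eqref{eq:dual}, $\mu_i^\top Qe_i\geq(\epsilon/4)\|\mu_i\|_{P_2}$, and therefore
\begin{equation}\label{eq:down}
\|e_i+\mu_i\|_Q^2\geq\|e_i\|_Q^2+(\epsilon/2)\psi(\mu_i).
\end{equation}
Since $e_0=0$, summing \eqref{eq:up} and \eqref{eq:down} gives $\sum_i\psi(\mu_i)\leq256\,d\sigma^3J^\ast/\epsilon$.

With $b_0=0$, we have $b_i'=b_{i-1}+\mu_i$ and $\theta_i-\theta_{i-1}=g_i-(b_i'-b_i)$. Let $I_i$ index the terms of $b_i'$ with $\lambda_l\geq\epsilon/(4d)$. For these terms, $\lceil\lambda_l\rceil\leq4d\lambda_l/\epsilon$. The other terms give $\psi(b_i)\leq\sum_{l\notin I_i}\lambda_l\tau_l$. By \eqref{eq:basic} and \eqref{eq:decomp},
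\[
\rho(b_i'-b_i)\leq\frac{4d}\epsilon\sum_{l\in I_i}\lambda_l\tau_l
\leq\frac{4d}\epsilon\big(\psi(b_{i-1})+\psi(\mu_i)-\psi(b_i)\big).
\]
Summing gives $\sum_i\rho(b_i'-b_i)\leq1024\,d^2\sigma^3J^\ast/\epsilon^2$. Lemma~\ref{lem:time}(b), with margin $\epsilon/2$ and $h=1$, now yields
\[
J\leq\frac{10}\epsilon\Big(1+2\sigma+\frac{1024\,d^2\sigma^3}{\epsilon^2}\Big)J^\ast ,
\]
which proves the claim.
\end{proof}

For systems with limited computational resources, all trajectory optimization can be moved offline. Let $T_{\max}$ be the largest minimal duration of a transfer within $\mathcal Z$ between two points of $\Theta_\epsilon$. It is finite by Lemma~\ref{lem:time}(b).

\begin{corollary}\label{cor:library}
Suppose also that $\mathcal X$ and $\mathcal U$ are polytopes. At the price of a factor $2p$ in Theorem~\ref{thm:relaxed}, the relaxed selector can be implemented with one quadratic program and $O(\log(2T_{\max}))$ linear programs per reference. Their numbers of variables and constraints are polynomial in $p$, the number of inequalities defining $\mathcal Z$, and $\log(2T_{\max})$. Every transfer is assembled from $O(p\log(2T_{\max}))$ stored transfers.
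\end{corollary}

\begin{proof}
For each power of two $T\leq2T_{\max}$, store an Auerbach basis for $\mathcal D_T$ in its span, together with the corresponding transfers. The symmetric convex hull $\tilde{\mathcal D}_T$ of this basis satisfies $\tilde{\mathcal D}_T\subseteq\mathcal D_T\subseteq p\tilde{\mathcal D}_T$. Use only these sets in \eqref{eq:metric}, obtaining sets $\tilde{\mathcal C}_T$. The resulting metric is finite because $\Theta_\epsilon\subseteq2\sigma\mathcal D_{T_{\max}}$. Lemma~\ref{lem:time}(b) is unchanged and uses only stored transfers. Rounding $T_i^\ast$ up to a power of two gives \eqref{eq:g} with $4p\sigma$ in place of $2\sigma$. The bounds in the preceding proof depend at most linearly on this constant.

The set $\bar{\mathcal Z}$ is defined by as many inequalities as $\mathcal Z$. Step 1 is one linear program for each stored $T$, and Step 2 is a quadratic program. The unit ball of $\psi$ is the convex hull of the polytopes $\{v\in\ker L\cap\tilde{\mathcal C}_T\mid\|Mv\|\leq1/T\}$. So one linear program gives an optimal decomposition with a term for each $T$. A basic optimal solution of a second one, with the vectors fixed, reduces it to $d$ terms.
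\end{proof}

\section{Worst-Case Studies}\label{sec:worst}

This section shows which features of the preceding results are necessary. Call a selector \emph{static} if $\theta_i$ is a function of $r_i$ alone. Selecting the point of $\mathcal T_\epsilon(r_i)$ closest to a prescribed configuration, which is the objective in \cite{amiri,source}, is a static rule. Note that every exact selector is also a relaxed one.

\begin{theorem}\label{thm:lower}
The following hold for deterministic causal selectors, already with $\mathcal W=\mathcal F=\{0\}$, $\sigma=1$, and $\epsilon=1/2$.

(a) For every integer $H\geq1$, there is a plant with $n=p=2$ and $d=1$ on which every static relaxed selector has $\sup J/J^\ast\geq H/8$.

(b) For every $d\geq1$, there is a plant with $n=p=2d$ and redundancy $d$ on which every relaxed selector has $\sup J/J^\ast\geq d/3$.

(c) For every $n\geq3$, there is a plant with $p=3$ and $d=1$ on which every exact selector has $\sup J/J^\ast\geq(n-1)/3$.
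\end{theorem}

\begin{proof}
All examples start at $\theta_0=0$.

(a) Consider a fast and a slow integrator,
\[
a^+=a+u_a,\qquad s^+=s+u_s,\qquad y=a+s,
\]
with $|a|,|s|\leq2$, $|u_a|\leq4$, and $|u_s|\leq1/H$. Relaxed steady states have $|a|,|s|\leq3/2$. A static rule must therefore choose $s\geq1/2$ for $r=2$, and $s\leq-1/2$ for $r=-2$. For some consecutive integers $r$ and $r+1$ between $-2$ and $2$, its choices of $s$ differ by at least $1/4$. Alternating these references gives $J\geq(N-1)H/4$. The benchmark parks $s$ at a value in $\{r,r+1\}$ with $|s|\leq1$, and afterwards moves only $a$. Thus $J^\ast\leq H+1+2(N-1)$. Let $N\to\infty$.

(b) Take $d$ copies of this plant with $H=4d$, and follow the hypercube construction of \cite{FL}. Request $i$ changes only the $i$th reference, to $-2$ if currently $s_i\geq0$ and to $2$ otherwise. Each of the $d$ transfers must move a slow state by at least $1/2$, so $J\geq dH/2$. The benchmark moves all slow states to their final values $\pm1$ during its first transfer, and compensates with the fast states. Thus $J^\ast\leq H+2d=3H/2$.

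(c) Take a delay line $x_1^+=x_2,\dots,x_{n-2}^+=u_0$, two integrators $a_l^+=a_l+u_l$, and outputs $y_l=x_1+a_l$, for $l=1,2$. Bound all states and $u_0$ by $2$ in absolute value, and $u_1,u_2$ by $4$. At a steady state, all states of the delay line share a value $s$. For $0\leq\alpha<\beta\leq1$, the reference $(\alpha+1,\beta-1)$ admits exactly the values $\alpha\leq s\leq\beta$ in $\Theta_{1/2}$.

Request $n-2$ nested intervals, each excluding the current $s$. A transfer that changes $s$ has duration at least $n-1$, so $J\geq(n-2)(n-1)$. The benchmark changes $s$ only once, so $J^\ast\leq n-1+2(n-3)\leq3(n-2)$.
\end{proof}

\begin{remark}
For $d=1$ and $p=3$, part (c) shows that the dependence on $n$ in Theorem~\ref{thm:exact} is optimal up to a factor $\log n$. Together with Theorem~\ref{thm:relaxed}, it also shows that halving the margin changes the worst-case value of preview from growing with the plant order to being independent of it.
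\end{remark}

\section{Conclusion}\label{sec:conclusion}

This paper studied which steady state a robust tracking controller should select when future references are unknown. In rest-to-rest operation with a steady-state margin, a static choice can be arbitrarily slower than a clairvoyant one. A choice with memory loses only a factor that depends on the dimensions, the margin, and the asymmetry and tightening of the constraints. The proof extends competitive convex body chasing from norms to all doubling translation-invariant metrics with compact convex balls.

Three questions remain open. We do not know whether exact selection admits a bound polynomial in both $n$ and $d$. For relaxed selection with fixed $\sigma$ and $\epsilon$, the optimal dependence on the redundancy lies between $d$ and $d^2$. Finally, our transfers have variable duration, and the results do not cover MPC with a fixed short horizon.

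\begin{thebibliography}{99}
\bibitem{limon2008} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking piecewise constant references for constrained linear systems,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{limon2010} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``Robust tube-based MPC for tracking of constrained linear systems with additive disturbances,'' \emph{J. Process Control}, vol. 20, 2010.
\bibitem{amiri} M. Amiri and M. Hosseinzadeh, ``Steady-state-aware model predictive control for tracking in systems with limited computing capacity,'' \emph{IEEE Control Systems Letters}, vol. 8, 2024.
\bibitem{source} H. Jafari Ozoumchelooei and M. Hosseinzadeh, ``Robust steady-state-aware model predictive control for systems with limited computational resources and external disturbances,'' arXiv:2502.12348, 2025.
\bibitem{mayne} D. Q. Mayne, M. M. Seron, and S. V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol. 41, 2005.
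\bibitem{rao} C. V. Rao and J. B. Rawlings, ``Steady states and constraints in model predictive control,'' \emph{AIChE J.}, vol. 45, 1999.
\bibitem{zaccarian} L. Zaccarian, ``Dynamic allocation for input redundant control systems,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{nonhoff} M. Nonhoff, M. T. Al Torshan, and M. A. M\"uller, ``Robust control of constrained linear systems using online convex optimization and a reference governor,'' arXiv:2601.23160, 2026.
\bibitem{shi} G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, ``Online optimization with memory and competitive control,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Automatic Control}, vol. 68, 2023.
\bibitem{FL} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, vol. 9, 1993.
\bibitem{BLLS} S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, ``Competitively chasing convex bodies,'' in \emph{Proc. STOC}, 2019; arXiv:1811.00887.
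\bibitem{AGGT} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' in \emph{Proc. SODA}, 2020; arXiv:1905.11877.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' in \emph{Proc. SODA}, 2020; arXiv:1905.11968.
\bibitem{christianson} N. Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
\bibitem{papazov} H. Papazov, ``The role of dimension in the online chasing problem,'' arXiv:2307.09350, 2023.
\bibitem{motzkin} T. S. Motzkin and I. J. Schoenberg, ``The relaxation method for linear inequalities,'' \emph{Canadian J. Math.}, vol. 6, 1954.
\bibitem{barany} I. B\'ar\'any and V. S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol. 41, 1981.
\end{thebibliography}

\end{document}
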